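# Coalition Structure Generation over Graphs, One Node at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Voice, Polukarov and Jennings on coalition structure generation over graphs. The theorem concerns valuation functions that are *independent of disconnected members*. It states that, given a graph with $n$ nodes and a tree decomposition of width $w$, an optimal partition of the nodes can be found in $O(w^{w+O(1)}n)$ steps. Our proof deletes the nodes one at a time and then puts them back, and its correctness comes down to a single identity. It needs no expansion of the valuation over the decomposition and no gluing of partitions. For the same valuations, a small change to the algorithm gives a bound of $2^{O(\sqrt n)}$ on graphs that exclude a fixed minor. We also derive the known NP-hardness of the planar case by a short reduction from planar independent set, using only the edge weights $\pm1$.

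## 1. Introduction

In *coalition structure generation* (CSG), each subset of a set of agents has a value, and the agents are to be split into teams of greatest total value. Often an agent's usefulness to a team depends only on which of its neighbours in some network belong to that team. Voice, Polukarov and Jennings (2012) called this property the independence of disconnected members. Their main theorem shows that it makes CSG solvable in linear time on graphs of bounded treewidth.

Their proof works with whole bags of a tree decomposition, and so it requires three preparatory lemmas. The first extends the independence property from pairs of nodes to pairs of sets. The second writes the value of a coalition as a sum over all bags, corrected for their overlaps. The third shows that compatible partitions of overlapping sets can be glued together. Two further inductions then show that a dynamic program bounds the optimum and attains that bound.

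In this paper we dispense with the three lemmas and replace the two inductions by one identity. The method is variable elimination (Bertelè & Brioschi, 1972), applied directly to the valuation function. We never distribute the valuation among the bags. It remains the valuation of the nodes not yet deleted, so there are no overlaps to correct. We also extend a partition by only one node at a time, so there is nothing to glue.

Section 2 sets out the model and the results. Section 3 proves the main theorem from the definitions alone. Section 4, on which that proof does not depend, treats minor-free and planar graphs. Section 5 discusses earlier work, and Section 6 concludes.

## 2. Coalition Structure Generation over Graphs

We first fix the notation, then recall the model and state the results.

### 2.1 Graph-Theoretic Definitions and Notation

Let $G=(N,E)$ be a simple undirected graph with $n$ nodes. A *tree decomposition* of $G$ is a tree $T$ whose vertices carry subsets of $N$, called *bags*, such that

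- the two ends of each edge lie together in some bag, and
- the bags containing any given node form a non-empty subtree.

Its *width* $w$ is the largest size of a bag minus one. We take $w\ge1$ and, like Voice et al. (2012), assume that an input decomposition has at most $n$ bags. Bags at different vertices of $T$ count as different even when they are equal as sets. The *treewidth* of $G$ is the least width of a tree decomposition of $G$.

A *minor* of $G$ is a graph obtained from a subgraph of $G$ by contracting edges. We write $K_k$ for the complete graph on $k$ nodes.

### 2.2 Model

A *coalition structure* over a set is a partition of it into non-empty *coalitions*. A valuation is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$, and we put $v(\mathcal P)=\sum_{C\in\mathcal P}v(C)$.

**Definition 1** *A valuation $v$ is* independent of disconnected members *(IDM) if*
$$v(C\cup\{x,y\})-v(C\cup\{y\})=v(C\cup\{x\})-v(C)$$
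*whenever $x$ and $y$ are distinct, non-adjacent and outside $C$.*

**Definition 2** *Given $G$ and an IDM valuation $v$, the* graph coalition structure generation *(GCSG) problem asks for a coalition structure $\mathcal P$ over $N$ that maximises $v(\mathcal P)$.*

An evaluation of $v$, an arithmetic operation, a comparison and an array access each count as one step.

Suppose that $x\notin C$ and that a set $S$ contains all the neighbours of $x$ in $C$. Removing the members of $C\setminus S$ one by one, we get from Definition 1 that
$$v(C\cup\{x\})-v(C)=v(A\cup\{x\})-v(A),\qquad\text{where }A=C\cap S. \tag{1}$$
In particular,
$$v(B\cup S)=v(B)+v(S)\quad\text{if $B$ and $S$ are disjoint and no edge joins them,} \tag{2}$$
because by (1) the nodes of $S$, added in turn, make the same contributions whether we start from $B$ or from $\emptyset$.

### 2.3 Our Main Results

Our principal purpose is to give a simple proof of the following result, which is Theorem 1 of Voice et al. (2012).

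**Theorem 1** *Given a graph with $n$ nodes, an IDM valuation and a tree decomposition of width $w$, one can find an optimal coalition structure, all of whose coalitions are connected, in $O(w^{w+O(1)}n)$ steps.*

We also reprove their hardness result. An *edge sum* valuation gives each coalition the total weight of the edges inside it, and is clearly IDM.

**Theorem 2** *The decision version of GCSG is NP-complete for edge sum valuations on connected planar graphs, even with all weights in $\{-1,+1\}$. A 3-SAT formula with $m$ clauses reduces in polynomial time to such an instance with $O(m^2)$ nodes.*

Finally, we improve their bound of $n^{O(\sqrt n)}$ for minor-free graphs.

**Theorem 3** *For each fixed $k$, the GCSG problem with an IDM valuation on a $K_k$ minor-free graph with $n$ nodes can be solved in $2^{O(\sqrt n)}$ steps. The constant in the exponent depends on $k$.*

## 3. Tree Decompositions

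We use two operations on a coalition structure $\mathcal P$. Its *restriction* to a set $S$ is
$$\mathcal P|_S=\{C\cap S: C\in\mathcal P\}\setminus\{\emptyset\}.$$
For a new node $x$ and $C\in\mathcal P\cup\{\emptyset\}$, the *insertion* of $x$ into $C$ is
$$\mathcal P+_Cx=(\mathcal P\setminus\{C\})\cup\{C\cup\{x\}\}.$$
Thus the choice $C=\emptyset$ leaves $x$ on its own.

Algorithm 1 keeps a table $t_X$ for each bag $X$, with one number for each coalition structure over $X$. It repeatedly removes a bag or a node, and records in the tables what the removed nodes can contribute.

---

**Algorithm 1** Coalition structure generation by node elimination.

INPUT: a graph $G=(N,E)$, an IDM valuation $v$ and a tree decomposition $T$.
OUTPUT: an optimal coalition structure over $N$.

1. Set all table entries to $0$.
2. While $N\neq\emptyset$, take a leaf bag $X$ and its neighbour $Y$. If $X$ is the only bag, put $Y=\emptyset$. Do whichever of the following applies.
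   - **Merge**, if $X\subseteq Y$. Add $t_X(\mathcal Q|_X)$ to $t_Y(\mathcal Q)$ for each $\mathcal Q$ over $Y$, and delete the bag $X$.
   - **Eliminate**, otherwise. Choose $x\in X\setminus Y$ and put $S_x=X\setminus\{x\}$. For each $\mathcal Q$ over $S_x$, maximise
   $$g(\mathcal Q,A)=v(A\cup\{x\})-v(A)+t_X(\mathcal Q+_Ax)$$
   over $A\in\mathcal Q\cup\{\emptyset\}$, and store a maximiser $A_x(\mathcal Q)$. Delete $x$ from $G$ and from $X$. The maxima form the new table of this bag.
3. Start from the empty structure $\mathcal P$ and take the nodes in reverse order of deletion. Insert each node $x$ into any $C\in\mathcal P\cup\{\emptyset\}$ with $C\cap S_x=A_x(\mathcal P|_{S_x})$.

---

**Proof of Theorem 1:** Both operations in step 2 leave a tree decomposition of the current graph, on which $v$ is still IDM. At any stage, define the *score* of a coalition structure $\mathcal P$ over the current nodes by
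$$F(\mathcal P)=v(\mathcal P)+\sum_{Z}t_Z(\mathcal P|_Z),$$
where $Z$ runs over the current bags. Initially $F=v$, and a merge does not change $F$.

Let $F$ and $F'$ be the scores just before and just after the elimination of $x$, and write $S=S_x$. The bags containing $x$ form a subtree that includes $X$ but no neighbour of $X$. So $x$ lies in no other bag, and $S$ contains all its neighbours.

Take any $\mathcal P$ over $N\setminus\{x\}$, put $\mathcal Q=\mathcal P|_S$, and insert $x$ into $C\in\mathcal P\cup\{\emptyset\}$. This changes $v$ by the amount in (1), induces $\mathcal Q+_{C\cap S}x$ on $X$, and affects no other bag. Hence
$$F(\mathcal P+_Cx)=v(\mathcal P)+\sum_{Z\ne X}t_Z(\mathcal P|_Z)+g(\mathcal Q,C\cap S).$$
As $C$ runs over $\mathcal P\cup\{\emptyset\}$, the set $C\cap S$ runs over exactly $\mathcal Q\cup\{\emptyset\}$. Therefore
$$\max_{C}F(\mathcal P+_Cx)=F'(\mathcal P), \tag{3}$$
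and the maximum is attained whenever $C\cap S=A_x(\mathcal Q)$.

Every coalition structure over $N$ has the form $\mathcal P+_Cx$. So (3) says that each insertion in step 3 turns a maximiser of $F'$ into a maximiser of $F$. Step 3 starts with the only structure over the empty set, and hence it ends with a maximiser of $v$.

It remains to count the steps. Root $T$ and process children before parents. Each round of step 2 deletes a node or a bag, so there are at most $2n$ rounds. To index a table, list the nodes of its bag and number the coalitions in order of first appearance. The $i$th node gets a number at most $i$, so an array of size $(w+1)!\le 2w^{w+1}$ suffices. Each entry takes $O(w^{O(1)})$ steps per round, for a total of $O(w^{w+O(1)}n)$.

In step 3, store $\mathcal P$ by labelling the nodes with positive integers. Give $x$ the common label of $A_x(\mathcal P|_{S_x})$ or, if that set is empty, the least label absent from $S_x$. This reads only the labels on $S_x$ and takes $O(w^{O(1)})$ steps.

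Finally, split each coalition into its connected components, which preserves the value by (2). This takes $O(wn)$ steps, since every node had at most $w$ neighbours when it was deleted and so $|E|\le wn$. □

For fixed $w$, a decomposition of width at most $w$ with $O(n)$ bags can be found in linear time whenever one exists (Bodlaender, 1996). Algorithm 1 then has $O(n)$ rounds, and we recover the following.

**Corollary 1** *For IDM valuations on graphs of bounded treewidth, GCSG is solvable in $O(n)$ steps.*

## 4. Separator Theorems

We now turn to minor-free graphs. The first step is to see that the proof above can accommodate a limit on the number of coalitions.

**Lemma 1** *In the setting of Theorem 1, let $q\ge1$ be an integer. A best coalition structure among those with at most $q$ coalitions, not necessarily connected, can be found in $O(q^{w+1}w^{O(1)}n)$ steps.*

**Proof:** Throughout Algorithm 1 and its analysis, consider only structures with at most $q$ coalitions. Allow insertion into $\emptyset$ only when the structure has fewer than $q$ coalitions.

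To retain (3), we must check that the sets $C\cap S$, for the choices $C$ allowed for $\mathcal P$, are exactly the choices allowed for $\mathcal Q=\mathcal P|_S$. For non-empty sets this is the definition of $\mathcal Q$. The empty set arises as $C\cap S$ if and only if $|\mathcal P|<q$ or some coalition of $\mathcal P$ misses $S$. Since $|\mathcal P|\le q$, this is equivalent to $|\mathcal Q|<q$, as required.

In that case the least label absent from $S$ is at most $q$, so step 3 uses only the labels $1,\dots,q$. Each table now fits in an array of size $q^{w+1}$, which gives the bound. □

We use two published results about $K_k$ minor-free graphs, with $k$ fixed.

- **(a)** There is a constant $q=q(k)$ such that every non-empty graph of this class has a node of degree less than $q$ (Mader, 1967). By induction, every such graph has a proper colouring with $q$ colours.
- **(b)** The $n$ nodes of such a graph can be split in polynomial time into sets $A,B,S$ such that $|A|,|B|\le 2n/3$, $|S|\le k^{3/2}\sqrt n$, and no edge joins $A$ to $B$ (Alon, Seymour, & Thomas, 1990).

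**Proof of Theorem 3:** By (2), some optimal structure has connected coalitions. Contracting each of them to a node gives a minor of $G$, which we colour with $q$ colours by (a). No edge joins two coalitions of the same colour, so by (2) we may unite them without changing the value. Hence some optimal structure has at most $q$ coalitions.

Next, build a tree decomposition by the standard recursion (see Bodlaender, 1998). Apply (b), decompose those of $A$ and $B$ that are non-empty, join the resulting trees, and add $S$ to every bag. If both are empty, use the single bag $S$. In polynomial time this yields at most $n$ bags, each of size at most
$$k^{3/2}\sqrt n\,\sum_{i\ge0}(2/3)^{i/2}=O(\sqrt n).$$
Lemma 1 now finds an optimal structure in $2^{O(\sqrt n)}$ steps. □

### 4.1 Planar Graphs

Let $\alpha(H)$ be the largest size of an independent set in a graph $H$. We rely on the following classical reduction.

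- **(c)** A 3-SAT formula with $m$ clauses can be converted in polynomial time into a planar graph $H$ with $O(m^2)$ nodes and an integer $s$, such that the formula is satisfiable if and only if $\alpha(H)\ge s$.

To see the size bound, recall that the usual reduction to vertex cover produces $O(m)$ nodes and edges (Garey & Johnson, 1979). Garey, Johnson and Stockmeyer (1976) replace each of the $O(m^2)$ crossings in a drawing of it by a gadget of constant size. Thus (c) takes care of crossings, for which Voice et al. (2012) build a gadget of their own.

**Proof of Theorem 2:** Membership in NP is clear. Take $H$ from (c), drawn in the plane. After deleting isolated nodes and adjusting $s$, let $H$ have $p$ nodes and $\ell=O(m^2)$ edges.

Replace each node $u$ of degree $d$ by a *fan*. This consists of a path of $4d-1$ nodes whose edges have weight $-1$, and a *hub* joined to every path node by an edge of weight $+1$. Draw the path around a small circle centred at the hub. Call the $2d$ nodes in odd positions *ports*, and allot them in consecutive pairs to the edges at $u$, in their cyclic order. Replace each edge of $H$ by two disjoint, non-crossing *links* between the corresponding pairs of ports, one of weight $+1$ and one of weight $-1$.

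The resulting graph $G$ is planar and has $8\ell$ nodes. We claim that its optimal value is $5\ell-p+\alpha(H)$.

For the upper bound, take any coalition structure. In the fan of $u$, let $J$ be the set of path nodes that are in the hub's coalition. The fan contributes at most $|J|$ minus the number of path edges within $J$, which is the number of maximal runs of consecutive nodes in $J$. This number is at most $2d$, with equality only if $J$ is exactly the set of ports. Let $W$ be the set of nodes $u$ for which $J$ is the set of ports. The fans then contribute at most $4\ell-p+|W|$ in total.

A pair of links contributes at most $1$. If both ends of the original edge are in $W$, the pair contributes $0$, because either both links lie inside a coalition or neither does. Writing $e(W)$ for the number of edges of $H$ within $W$, we see that the value is at most
$$5\ell-p+|W|-e(W)\le5\ell-p+\alpha(H).$$
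The inequality holds because removing one end of each such edge from $W$ leaves an independent set.

For the lower bound, let $I$ be a largest independent set of $H$. Group the hub of $u$ with its ports if $u\in I$, and with its other path nodes if $u\notin I$. Leave all remaining nodes as singletons. Every link now has a singleton end, and no two links share an end. For each positive link, move a singleton end into the coalition of the other end.

No coalition contains both a port and a non-port path node, and every negative link still has a singleton end. So no negative edge lies inside a coalition. The fans contribute $4\ell-p+|I|$ and the links contribute $\ell$, which proves the claim.

If $G$ is disconnected, join its components by bridges of weight $-1$. This preserves planarity and both bounds, since no coalition constructed above meets two components. The theorem now follows from (c). □

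The Exponential Time Hypothesis rules out deciding 3-SAT in time $2^{o(m)}$ (Impagliazzo, Paturi, & Zane, 2001). Under that hypothesis, Theorem 2 excludes a $2^{o(\sqrt n)}$ algorithm for planar GCSG. For $k\ge5$, Theorem 3 is then optimal up to the constant in the exponent.

## 5. Related Work

The earlier work falls into two groups: algorithms on tree decompositions, and results on planar graphs.

Theorem 1 and Corollary 1 are due to Voice et al. (2012), whose tables are also indexed by partitions of small sets. Their preliminary paper (Voice, Polukarov, & Jennings, 2011) solves the problem on trees by removing and reinserting a leaf, and Algorithm 1 extends that argument to every width. The elimination scheme is classical (Bertelè & Brioschi, 1972; Dechter, 1999). Cowans and Szummer (2005) adapted the related max-product algorithm to graphical models over partitions, and Bistaffa and Farinelli (2018) applied bucket elimination to an encoding of graph-constrained coalition formation. Equation (1) appears in the work of Igarashi, Izsak and Elkind (2018, Lemma 3), who also give a dynamic program for simple games on nice tree decompositions. Greco and Guzzo (2018) obtain tractability results in a richer model with incompatible agents. Our contribution to Theorem 1 is the observation that (1) alone lets elimination run on the valuation itself, with no prior factorisation or encoding.

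The planar hardness result and its quadratic size bound are also due to Voice et al. (2012). Bachrach, Kohli, Kolmogorov and Zadimoghaddam (2011) give another proof of planar hardness, and we make no claim of comparison with it. Our fans use a device from their reduction for general graphs, also found in Voice et al. (2011): a hub with positive edges to nodes that are joined by negative ones. The colouring argument in Theorem 3 was used for planar correlation clustering by Yarkony, Ihler and Fowlkes (2012) and by Fox-Epstein, Levin and Meierfrankenfeld (2015). The planar edge sum case of Theorem 3 already follows from the latter paper's reduction and branchwidth algorithm. Lemma 1 carries the idea over to all IDM valuations.

## 6. Conclusions

The treewidth bound for GCSG rests on one fact: when a node lies in a single bag, the best way to insert it depends only on how the rest of that bag is partitioned. The same fact holds when the number of coalitions is limited, and this gives $2^{O(\sqrt n)}$ algorithms for IDM valuations on graphs with a fixed excluded minor. Voice et al. (2012) asked for the gap between their upper and lower bounds on planar and minor-free graphs to be closed. Under the Exponential Time Hypothesis, our results close it up to the constant in the exponent for planar graphs and for $K_k$ minor-free graphs with fixed $k\ge5$. We have not tried to optimise that constant.
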